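# Exact Tail Risk and Optimal Risk-Averse Tuning of Generalized Momentum Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalized momentum methods (GMM) with random gradient noise on $\mu$-strongly convex, $L$-smooth functions. Can and Gürbüzbalaban bounded the entropic risk and the entropic value at risk (EV@R) of the suboptimality of these methods. We determine the exact worst case in the tail. For an explicit three-dimensional set of parameters, the worst asymptotic EV@R at level $\zeta$ in dimension $d$ lies between $T(\log(1/\zeta)+d/2)$ and $T\big(\sqrt{\log(1/\zeta)+Kd}+\sqrt{Kd}\big)^2$, with explicit constants $T$ and $K$. The set contains Nesterov's method for every stepsize $\alpha\le\min\{1/L,1/(40\mu)\}$. For that method, the earlier coefficient of $\log(1/\zeta)$ can exceed $T$ by a factor of order $L/\mu$. We also find the exact range of risk parameters for which the entropic risk is finite. Finally, we optimize the tail over all GMM with convergence rate $1-s$. As $s\to0$, the best coefficient is $\sigma^2s/(4\mu)$ at non-accelerated rates and $\sigma^2s/(3\mu)$ at accelerated rates, where $\sigma^2$ is the noise variance per coordinate.

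## 1 Introduction

First-order methods are often run with noisy gradients, because data are subsampled or because noise is added for privacy. With constant parameters, the suboptimality $S_k=f(x_k)-f(x_*)$ then keeps fluctuating. Its mean says little about a single run, so one also needs to know how often $S_k$ is large.

Momentum forgets the initial point faster, but it can amplify the noise. This trade-off has been studied mostly through means and variances [2, 3, 4]. We study it through tails, for the generalized momentum methods (GMM)

$$x_{k+1}=x_k+\beta(x_k-x_{k-1})-\alpha\big(\nabla f(y_k)+w_{k+1}\big),\qquad y_k=x_k+\gamma(x_k-x_{k-1}).\tag{1}$$

Here $\alpha>0$, $\beta,\gamma\ge0$, and $w_{k+1}$ is the gradient noise. The choice $\gamma=\beta$ gives accelerated gradient descent (AGD), and $\gamma=0$ gives the heavy-ball method (HB).

The closest work is that of Can and Gürbüzbalaban [1]. For quadratics they computed the entropic risk of $S_k$ exactly. For general smooth strongly convex functions and a two-parameter family of tunings, they showed that the risk is finite when the risk parameter is below a value $\theta_u^g$. Their main theorem [1, Theorem 3] turns this into an upper bound on the entropic value at risk (EV@R), which they minimize numerically to choose the parameters.

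Two questions remain. *(i)* How heavy is the tail of $S_k$ in the worst case over all smooth strongly convex functions? *(ii)* Which parameters make it lightest at a given convergence rate?

Our first contribution answers *(i)* for an explicit parameter set $\mathcal G$. We find the exact threshold for finiteness of the worst-case entropic risk (Theorem 1). We give upper and lower bounds on the worst-case EV@R whose ratio tends to one as $\zeta\to0$ (Theorem 2), and we obtain the exact tail exponent (Corollary 1). These results hold at fixed stepsize and fixed condition number. They show that no function in the class has a heavier exponential tail than the flattest quadratic.

A quadratic form plus $f(x_k)$ is the usual Lyapunov function for (1). Our proof replaces $f(x_k)$ by an inverse Moreau envelope of $f-\frac\mu2\|\cdot-x_*\|^2$, evaluated near the midpoint of the last two iterates. The envelope absorbs the discretization error without any loss in the leading constant.

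Our second contribution answers *(ii)* over all three parameters (Theorem 3). The optimum is exact for non-accelerated rates and asymptotically exact for accelerated ones. In the accelerated case it is attained by the robust momentum method of [8], and it is $4/3$ times the value that quadratics alone would allow.

Finally, we extend the upper bounds to sub-Gaussian noise. We also give a simpler bound that covers every tuning considered in [1] (Theorem 4).

### 1.1 Other Related Work

Gürbüzbalaban, Syed and Aybat [6] study the risk of the *cumulative* suboptimality under possibly biased noise, and relate it to the $H_\infty$ norm analyzed in [7]. Their results are exact for quadratics and are upper bounds otherwise. High-probability and risk bounds for stochastic gradient, accelerated and primal-dual methods appear in [12, 13, 14, 15]. Altschuler and Talwar [16] prove concentration bounds for the Langevin algorithm that are tight up to constants. To our knowledge, none of these works identifies the worst-case last-iterate tail exponent of an accelerated method beyond quadratics.

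Van Scoy and Lessard [4] optimize the trade-off between rate and mean squared distance. Their design for non-quadratic functions is shown numerically to be near-optimal. The value in our Theorem 3(a) corresponds to their design for quadratics. What is new there is that it is attained on the whole function class.

Our lower bound for question *(ii)* uses the fact that the noiseless decay exponent is at most a third of the damping. This goes back to [10] for the heavy-ball flow. Pasechnyuk-Vilensky and Takáč [9] prove it for (1) when $\alpha L$ has a positive limit and $\gamma$ converges, and they credit the AGD case to Pokutta and Stellato. We also need it when $\alpha L\to0$ and $\gamma\to\infty$, so we include a proof. That proof borrows self-similar trajectories from [9] and interpolation by projection from [11].

#### Notations and Preliminaries

$\mathcal S_\mu^L(\mathbb R^d)$ is the class of $\mu$-strongly convex, $L$-smooth functions, where $0<\mu<L$. The minimizer is $x_*$. We write $\kappa=L/\mu$, $\ell=L-\mu$, $z_k=(x_k,x_{k-1})$ and $z_*=(x_*,x_*)$. The initial state is deterministic, and $\mathcal F_k$ is generated by $w_1,\dots,w_k$. For $\zeta\in(0,1)$ we put $\Lambda=\log(1/\zeta)$.

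#### Organization

Section 2 gives the definitions. Section 3 treats the quadratic that supplies the lower bounds. Section 4 contains the main results and Section 5 the extensions. The proofs are in the appendices.

## 2 Preliminaries and Background

### 2.1 Noisy GMM as a perturbed linear system

Translate so that $x_*=0$ and $f(x_*)=0$. Then $h=f-\frac\mu2\|\cdot\|^2$ is convex and $\ell$-smooth, with $h(0)=0$ and $\nabla h(0)=0$. Define

$$a=\alpha\mu,\qquad B=\beta-a\gamma,\qquad b=1-B,\qquad c=1+B-a,\qquad P(t)=t^2-ct+B.$$

In particular $P(1)=a$ and $P(-1)=2+2B-a$. With $u_k=\nabla h(y_k)$, iteration (1) becomes

$$x_{k+1}=cx_k-Bx_{k-1}-\alpha(u_k+w_{k+1}).\tag{2}$$

**Assumption 1.** The $w_k$ are independent with law $\mathcal N(0,\sigma^2I_d)$.

The *worst-case rate* $\rho_{\rm wc}$ is the infimum of those $\varrho$ for which the noiseless iterates satisfy $\|z_k-z_*\|\le C\varrho^k\|z_0-z_*\|$, with one constant $C$ for all $k$, $d$, $f\in\mathcal S_\mu^L(\mathbb R^d)$ and $z_0$.

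### 2.2 Entropic risk and EV@R

With the normalization of [1], the entropic risk at $\theta>0$ is

$$R_k(\theta)=\frac{2\sigma^2}{\theta}\log\mathbb E\,e^{\theta S_k/(2\sigma^2)},\qquad R(\theta)=\limsup_{k\to\infty}R_k(\theta).$$

It is nondecreasing in $\theta$. The entropic value at risk [5] is

$$\mathrm{EV@R}_{1-\zeta}[S_k]=\inf_{\theta>0}\Big\{R_k(\theta)+\frac{2\sigma^2\Lambda}{\theta}\Big\}.$$

By Chernoff's inequality, $S_k$ exceeds it with probability at most $\zeta$. Our object of study is its worst asymptotic value under Assumption 1:

$$\mathcal E_\zeta(\alpha,\beta,\gamma)=\sup_{f\in\mathcal S_\mu^L(\mathbb R^d),\;z_0}\ \limsup_{k\to\infty}\ \mathrm{EV@R}_{1-\zeta}[S_k].$$

## 3 Lower bounds from a quadratic objective

Suppose that both roots of $P$ lie in the open unit disc, and define

$$T=\frac{\alpha\sigma^2(1+B)}{(1-B)(2+2B-a)}\ \ge\ \frac{\alpha\sigma^2}{2b},\qquad \theta_*=\frac{2\sigma^2}{T}.\tag{3}$$

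The first two claims below are special cases of the computations in [1, Section 3].

**Proposition 1.** *Let $f=\frac\mu2\|\cdot-x_*\|^2$ and let Assumption 1 hold. Then $S_k$ converges in law to $\frac T2\chi^2_d$, and $R(\theta)=\infty$ for $\theta\ge\theta_*$. Moreover,*

$$\mathcal E_\zeta(\alpha,\beta,\gamma)\ \ge\ \liminf_{k\to\infty}\mathrm{EV@R}_{1-\zeta}[S_k]\ \ge\ T(\Lambda+d/2).$$

## 4 Main results for strongly convex smooth objectives

We work with the parameter set

$$\mathcal G=\big\{(\alpha,\beta,\gamma):\ \beta\le1,\ \ \gamma(2B-a)\ge1,\ \ \iota<1\big\},\qquad \iota:=\frac{\alpha\ell(1+2\gamma)}{B(2+2B-a)}.$$

On $\mathcal G$ we have $\gamma>0$, $a/2<B<1$ and $c>0$. The roots of $P$ therefore lie in the open unit disc. Put

$$M=\frac2b+\frac ba,\qquad K=\frac{2-\iota}{2(1-\iota)}\,M\log\frac1B,\qquad \Delta_0=\frac{6L\|x_0-x_*\|^2}{1-\iota}.$$

The first result says that the threshold $\theta_*$ of one quadratic is the threshold of the whole class.

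**Theorem 1.** *Let $(\alpha,\beta,\gamma)\in\mathcal G$, $f\in\mathcal S_\mu^L(\mathbb R^d)$ and $x_{-1}=x_0$, and let Assumption 1 hold. For all $\varphi\in(0,\frac12]$, $0<\theta\le(1-\varphi)\theta_*$ and $k\ge0$,*

$$R_k(\theta)\le\frac{KdT}{\varphi(1-\varphi)}+\Big(1-\frac{\varphi}{M}\Big)^k\Delta_0.\tag{4}$$

*Furthermore, $\rho_{\rm wc}<1$. For any $\varrho\in(\rho_{\rm wc},1)$ and any $z_0$, (4) holds with its last term replaced by $C\varrho^{2k}\|z_0-z_*\|^2$, where $C$ depends only on $\alpha,\beta,\gamma,\mu,L,\varphi,\varrho$. In particular,*

$$\sup_{f\in\mathcal S_\mu^L(\mathbb R^d)}R(\theta)<\infty\quad\Longleftrightarrow\quad\theta<\theta_*.$$

Thus the effect of the initial point decays at essentially the noiseless rate for every $\theta<\theta_*$. In [1, Proposition 3], the rate tends to one as $\theta$ approaches $\theta_u^g$. Optimizing over $\varphi$ gives our main result.

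**Theorem 2.** *In the setting of Theorem 1, let $\zeta\in(0,1)$ and $\varphi=\sqrt{Kd}\big/\big(\sqrt{Kd}+\sqrt{\Lambda+Kd}\big)$. For all $k\ge0$,*

$$\mathrm{EV@R}_{1-\zeta}[S_k]\le T\Big(\sqrt{\Lambda+Kd}+\sqrt{Kd}\Big)^2+\Big(1-\frac\varphi M\Big)^k\Delta_0.\tag{5}$$

*Moreover,*

$$T\Big(\Lambda+\frac d2\Big)\ \le\ \mathcal E_\zeta(\alpha,\beta,\gamma)\ \le\ T\Big(\sqrt{\Lambda+Kd}+\sqrt{Kd}\Big)^2.\tag{6}$$

The ratio of the two sides of (6) is always at most $8K$. It tends to one as $\Lambda/(Kd)\to\infty$.

**Corollary 1.** *For parameters in $\mathcal G$ and every $d$, under Assumption 1,*

$$\lim_{t\to\infty}\frac1t\log\ \sup_{f\in\mathcal S_\mu^L(\mathbb R^d)}\ \limsup_{k\to\infty}\ \mathbb P\{S_k\ge t\}=-\frac1T.$$

**Remark 1 (AGD case).** Let $\alpha\le1/L$, $q=\sqrt{\alpha\mu}$ and $\beta=\gamma=\frac{1-q}{1+q}$. Then $B=(1-q)^2$, $P(-1)=(2-q)^2$ and $\alpha\ell\le1-q^2$. Hence

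$$T=\frac{\sigma^2q\,(2-2q+q^2)}{\mu(2-q)^3},\qquad \iota\le\frac{1+2\gamma}{\gamma P(-1)}=\frac{3-q}{(1-q)(2-q)^2}.$$

The parameters lie in $\mathcal G$ whenever the last fraction is below one, which holds for $\alpha\mu\le1/40$. For $\alpha\mu\le1/100$ we have $K\le35$, and $K\le15+o(1)$ as $q\to0$.

The bound of [1, Theorem 3] is at least $2\sigma^2\Lambda/\theta_u^g$, whereas the true coefficient of $\Lambda$ is $2\sigma^2/\theta_*$. Substituting the AGD parameters into the formula for $\theta_u^g$ gives, as $q\to0$,

$$\theta_*/\theta_u^g\ \sim\ 16+320\,\kappa\,\alpha L\,(1-\alpha L)^2.$$

The improvement is a factor $16$ at $\alpha=1/L$ and a factor $40\kappa$ at $\alpha=1/(2L)$. By (6), the coefficient cannot be improved further.

**Remark 2 (Size of $\mathcal G$).** Consider the accelerated scaling $\kappa\to\infty$, $1-\beta=\Theta(\kappa^{-1/2})$, $\alpha L\to\bar\alpha>0$ and $\gamma\to\bar\gamma$. The parameters eventually lie in $\mathcal G$, with $K$ bounded, if $\bar\gamma>\frac12$ and $\bar\alpha(1+2\bar\gamma)<4$. If $\bar\alpha(1+2\bar\gamma)>4$, the method diverges on a quadratic. If $\bar\gamma<\frac12$, it is not accelerated on the class [9]. So in this scaling $\mathcal G$ contains every accelerated tuning except boundary cases, such as the triple momentum method.

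We now turn to parameter design. In [1], an upper bound on the EV@R is minimized under a constraint on a certified rate. We use the true quantities and allow all parameters. For $\varrho=1-s\in(0,1)$, define

$$\mathcal E^*_\zeta(\varrho)=\inf\big\{\mathcal E_\zeta(\alpha,\beta,\gamma):\ \alpha>0,\ \beta,\gamma\ge0,\ \rho_{\rm wc}\le\varrho\big\}.$$

**Theorem 3.**

*(a) (Non-accelerated rates.) If $\varrho(1+\varrho)\ge1$ and $(\kappa-1)s<\varrho^2(1+\varrho)$, then for every $d$,*

$$\lim_{\zeta\to0}\frac{\mathcal E_\zeta^*(\varrho)}{\Lambda}=\frac{\sigma^2s\,(1+\varrho^2)}{\mu(1+\varrho)^3}.$$

*The limit is attained by $(\alpha,\beta,\gamma)=(s^2/\mu,\ \varrho,\ \varrho/s)$.*

*(b) (Accelerated rates.) Along any sequence of problems with $\kappa s\to\infty$ and $\limsup\kappa s^2<1$, we have $\mathcal E_\zeta^*(\varrho)=\Theta\big(\sigma^2s(\Lambda+d)/\mu\big)$. If also $\Lambda/d\to\infty$, then*

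$$\mathcal E^*_\zeta(\varrho)=(1+o(1))\,\frac{\sigma^2s}{3\mu}\,\Lambda.$$

*Both estimates are attained by the robust momentum method of [8]:*

$$\alpha=\frac{s^2(1+\varrho)}{\mu},\qquad\beta=\frac{\kappa\varrho^3}{\kappa-1},\qquad\gamma=\frac{\varrho^3}{(\kappa-1)s^2(1+\varrho)}.\tag{7}$$

For small $s$, the value in (a) is asymptotic to $\sigma^2s/(4\mu)$. Acceleration therefore costs a factor $4/3$ in the tail.

## 5 Extensions to sub-Gaussian noise and to other parameters

The upper bounds use the noise only through the following condition. It is implied by Assumption 1, and it allows the law of the noise to depend on the past.

**Assumption 2.** $\mathbb E[e^{\langle v,w_{k+1}\rangle}\mid\mathcal F_k]\le e^{\sigma^2\|v\|^2/2}$ for all $v\in\mathbb R^d$ and $k\ge0$.

We prove the upper bounds of Theorems 1 and 2 under Assumption 2, with the same constants.

For parameters outside $\mathcal G$, a noiseless Lyapunov function of the type in [17] still gives a bound, although not with the exact constant. The argument is a standard recursion on moment generating functions, as in [13, 14].

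**Theorem 4.** *Let $\Pi\succeq0$ be a $2\times2$ matrix and let $\mathcal V(z_k)=S_k+(z_k-z_*)^\top(\Pi\otimes I_d)(z_k-z_*)$. Suppose that from every state, a noiseless step multiplies $\mathcal V$ by at most $\rho^2<1$. Put*

$$\bar T=\frac{\sigma^2\alpha^2(L+2\Pi_{11})}{1-\rho^2},\qquad m_k=\rho^{2k}\mathcal V(z_0)+\frac{d\bar T}2.$$

*Under Assumption 2, for $0<\theta<2\sigma^2/\bar T$ and $\zeta\in(0,1)$,*

$$R_k(\theta)\le\frac{m_k}{1-\theta\bar T/(2\sigma^2)},\qquad \mathrm{EV@R}_{1-\zeta}[S_k]\le\Big(\sqrt{m_k}+\sqrt{\bar T\Lambda}\Big)^2.$$

**Remark 3 (The tunings of [1]).** The proof of [1, Theorem 2] verifies the hypothesis for the whole $(\vartheta,\psi)$ family of that paper, with $\Pi_{11}=\vartheta/(2\alpha)$ and $\rho^2=1-\sqrt{\vartheta a}$. Then $m_k$ is exactly the bound on $\mathbb ES_k$ given there.

For this family $B=(1-\sqrt{a\vartheta})(1-\sqrt{a/\vartheta})$, so (3) gives $\bar T/T\le2(1+1/\vartheta)(\vartheta+\alpha L)$. This is at most $8$ for all the AGD tunings ($\vartheta=1$) and HB tunings ($\vartheta=1-\alpha L\ge\frac12$) of [1]. For these, Theorem 4 and Proposition 1 determine $\mathcal E_\zeta$ within a factor $16$ for all $d$ and $\zeta$.

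## 6 Conclusion

For parameters in $\mathcal G$, the flattest quadratic determines the worst-case risk threshold, the tail exponent and the leading term of the EV@R. This gave the optimal trade-off between rate and tail risk in two regimes.

Three questions remain open. When $\log(1/\zeta)=O(d)$, our bounds match only up to a factor $O(K)$. The exact exponent is not determined outside $\mathcal G$, in particular for HB and the triple momentum method. Finally, Theorem 3 covers neither the transition between its two regimes nor the endpoint $\kappa s^2\to1$.

## A Proofs of Section 3

In all appendices, $x_*=0$ and $f(x_*)=0$.

**Proof of Proposition 1.** Here $u_k=0$, so (2) is a stable autoregression of order two. Thus $x_k\sim\mathcal N(\bar x_k,(T_k/\mu)I_d)$, where $\bar x_k\to0$. The variance $T_k/\mu$ increases to the stationary variance

$$\frac{\alpha^2\sigma^2(1+B)}{(1-B)P(1)P(-1)}=\frac T\mu.$$

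This gives the limit law. Also $\mathbb Ee^{\lambda S_k}\ge(1-\lambda T_k)^{-d/2}$ if $\lambda T_k<1$, and the expectation is infinite otherwise. Hence $R(\theta)=\infty$ for $\theta\ge\theta_*$. Since $-\log(1-t)\ge t$,

$$\mathrm{EV@R}_{1-\zeta}[S_k]\ge\inf_{0<\lambda<1/T_k}\Big\{\frac{dT_k}2+\frac\Lambda\lambda\Big\}=T_k\Big(\frac d2+\Lambda\Big).\qquad\square$$

## B Proofs of Section 4

### B.1 Two auxiliary lemmas

The first lemma uses the Gaussian linearization of [18].

**Lemma B.1.** *Let Assumption 2 hold and write $w=w_{k+1}$. Let $g$ and $\xi$ be $\mathcal F_k$-measurable vectors, $t\in[0,1)$ and $J\in(0,1]$. Then*

$$\mathbb E\Big[e^{\langle g,w\rangle+t\|w\|^2/(2\sigma^2)}\,\Big|\,\mathcal F_k\Big]\le(1-t)^{-d/2}\,e^{\sigma^2\|g\|^2/(2(1-t))},\tag{8}$$

$$\mathbb E\Big[e^{(\|w\|^2-J\|w-\xi\|^2)/(2\sigma^2)}\,\Big|\,\mathcal F_k\Big]\le J^{-d/2}.\tag{9}$$

*Proof.* For an independent $Z\sim\mathcal N(0,I_d)$, we have $e^{t\|w\|^2/(2\sigma^2)}=\mathbb E_Ze^{\sqrt t\langle Z,w\rangle/\sigma}$. So the left side of (8) is at most $\mathbb E_Ze^{\|\sigma g+\sqrt tZ\|^2/2}$, which equals the right side. For (9), take $t=1-J$ and $g=J\xi/\sigma^2$. $\square$

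The second lemma concerns the inverse Moreau envelope, or sup-convolution [19].

**Lemma B.2.** *Let $0<\nu\ell<1$ and $\ell'=\ell/(1-\nu\ell)$. The function*

$$\tilde h(p)=\sup_v\Big\{h(p+v)-\frac{\|v\|^2}{2\nu}\Big\}$$

*is convex. For any $y$, let $u=\nabla h(y)$ and $m_y(p)=h(y)+\langle u,p-y\rangle+\frac\nu2\|u\|^2$. Then*

$$0\le\tilde h(p)-m_y(p)\le\frac{\ell'}2\|p-y+\nu u\|^2.\tag{10}$$

*In particular, $0\le\tilde h(p)\le\frac{\ell'}2\|p\|^2$ and $m_y(0)\le0$.*

*Proof.* A supremum of convex functions is convex. Write $v=\nu u+v'$. By convexity and smoothness of $h$ at $y$, the expression in braces equals $m_y(p)-\|v'\|^2/(2\nu)$ plus a remainder between $0$ and $\frac\ell2\|p-y+\nu u+v'\|^2$. Maximizing over $v'$ gives (10). The case $y=0$ gives the bounds on $\tilde h$. Then $m_y(0)\le\tilde h(0)=0$. $\square$

### B.2 The Lyapunov function

Fix parameters in $\mathcal G$ and $\varphi\in(0,\frac12]$. Set $\epsilon=\varphi/M$, $\rho=1-\epsilon$ and $r=\rho^2$, so that

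$$\frac{2\epsilon}b+\frac{\epsilon b}a=\varphi\le\frac12.\tag{11}$$

Define

$$\hat B=\frac Br,\qquad A=\frac{1+\hat B}2,\qquad\chi=\frac{P(-\rho)}{r+B},\qquad n=\frac{\gamma+(1+\gamma)\rho}{P(-\rho)},\qquad\nu=\alpha n,$$

$$\eta_1=n\hat B,\qquad\eta_2=\frac{\gamma-nr}\rho,\qquad\eta=\eta_1-\eta_2.$$

The choice of $n$ gives the identity

$$\rho\eta_1-\eta_2=1+\gamma-nc=\frac{r+\beta-\gamma(1-r)}{P(-\rho)}.\tag{12}$$

**Lemma B.3.**

*(a) $r\ge\frac12$, $\ 1-\hat B\ge b-2\epsilon>0$, $\ 0\le P(r)\le ar$, and $P(\rho)\ge ar(1-\epsilon b/a)$.*

*(b) $\nu\ell\le\iota\hat B$ and $0\le\eta_2<\rho\eta_1$.*

*(c) $\eta\chi\ge1$, $\ \chi\ge P(-1)/(1+B)$, and $\eta(1+\rho)\le3$.*

*Proof.* (a) By (11), $1-r\le2\epsilon\le b/2$. Thus $r\ge\frac12$ and $1-\hat B\ge r-B\ge b-2\epsilon>0$. For $t\in[B,1]$, the value $P(t)=at-(1-t)(t-B)$ lies between $t(a-(1-t)b)$ and $at$. Take $t=r$ and $t=\rho$, and use $2\epsilon b\le a$.

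(b) Since $c,B>0$,

$$nr=\frac{\gamma+(1+\gamma)\rho}{1+c/\rho+B/r}\le\frac{1+2\gamma}{P(-1)}.$$

The right side equals $\iota B/(\alpha\ell)$. It is at most $\gamma$ because $\gamma(2B-a)\ge1$. Hence $\nu\ell\le\iota\hat B$ and $\eta_2\ge0$. Since $\beta\le1$,

$$\gamma(1-r)\le2\gamma\epsilon\le\frac{\gamma a}b=\frac{\beta-B}{1-B}\le\beta.$$

So the quantity in (12) is positive.

(c) Substituting $n$ into $\eta=n(B+\rho^3)/r-\gamma/\rho$ gives

$$\eta\chi=\frac{r^2+\rho B+\gamma P(r)}{r^2+rB}\ge1.$$

Next, $\chi=1+\frac{c\rho}{r+B}\ge1+\frac c{1+B}$, because $(1-\rho)(\rho-B)\ge0$. Finally, add $\eta_1-\rho\eta_2=n(\hat B+r)-\gamma$ to (12). As $\gamma a\le1$, this gives

$$\eta(1+\rho)=1+nP(r)/r\le1+na\le1+\gamma a/r\le3.\qquad\square$$

Let $\tilde h$ be the envelope with this $\nu$, and put $p_k=x_k+\rho x_{k-1}$. Define

$$Q_k=A\big(\|x_k\|^2+r\|x_{k-1}\|^2\big)-c\langle x_k,x_{k-1}\rangle,\qquad W_k=\frac{\tilde h(\eta p_k)}\eta,$$

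$$\mathcal H_k=\frac{1-\hat B}{\alpha^2\sigma^2}\,(Q_k+\alpha W_k),\qquad J=\frac{\hat B^2(1-\iota)}{1-\iota\hat B}\in(0,1).$$

**Lemma B.4.** *The following hold for every noise sequence.*

*(a) $Q_k\ge0$ and $\mathcal H_k\ge(1-\varphi)S_k/T$.*

*(b) There is a vector $\xi_k$, determined by $z_k$, such that*

$$\mathcal H_{k+1}\le\rho\,\mathcal H_k+\frac{\|w_{k+1}\|^2-J\|w_{k+1}-\xi_k\|^2}{2\sigma^2}.$$

*(c) $\mathcal H_k\le C_0\|z_k\|^2/\sigma^2$, with $C_0$ independent of $f$, $d$ and $k$. If $x_{-1}=x_0$, then $2T\mathcal H_0\le\Delta_0$.*

*Proof.* (a) Substitute $x_{k-1}=(p_k-x_k)/\rho$ and complete the square:

$$Q_k=\frac{\chi P(\rho)}{2r}\|x_k\|^2+A\|p_k-\chi x_k\|^2\ge0.$$

In the supremum defining $\tilde h(\eta p_k)$, choose $v=\eta(\chi x_k-p_k)$. Since $h$ is convex, $h(0)=0$ and $\eta\chi\ge1$, we have $h(\eta\chi x_k)\ge\eta\chi h(x_k)$. Therefore

$$\alpha W_k\ge\alpha\chi h(x_k)-\frac\eta{2n}\|p_k-\chi x_k\|^2.$$

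Now $\eta/(2n)\le\hat B/2\le A$. Adding the two displays and using Lemma B.3(a) and $h\ge0$ gives

$$Q_k+\alpha W_k\ge\alpha\chi(1-\epsilon b/a)S_k.$$

By the lower bounds on $1-\hat B$ and $\chi$, the definition of $T$, and (11),

$$\mathcal H_k\ge\Big(1-\frac{2\epsilon}b\Big)\Big(1-\frac{\epsilon b}a\Big)\frac{S_k}T\ge(1-\varphi)\frac{S_k}T.$$

(b) Write $u=u_k$, $y=y_k$ and $w=w_{k+1}$, and let

$$D=x_{k+1}-rx_{k-1}=p_{k+1}-\rho p_k,\qquad E=w+\frac{1-\hat B}\alpha D.$$

*The quadratic part.* Direct expansion gives

$$Q_{k+1}-rQ_k=\big\langle D,\ A(x_{k+1}+rx_{k-1})-cx_k\big\rangle.$$

By (2), the second vector equals $-\alpha(u+w)-\frac{1-\hat B}2D$. Hence

$$Q_{k+1}-rQ_k=-\alpha\langle u,D\rangle+\frac{\alpha^2}{2(1-\hat B)}\big(\|w\|^2-\|E\|^2\big).\tag{13}$$

*The envelope part.* By (2), $\alpha(u+E)=-\hat Bx_{k+1}+cx_k-rx_{k-1}$. Compare the coefficients of $x_{k+1}$, $x_k$ and $x_{k-1}$, using (12) for $x_k$. This shows that

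$$\tilde y:=\eta_1p_{k+1}-\eta_2p_k=y-\nu u-\nu E.$$

The function $G=\tilde h-m_y$ is convex and nonnegative. By (10), $G(\tilde y)\le\frac12\ell'\nu^2\|E\|^2$. The point

$$\eta p_{k+1}=\frac\eta{\eta_1}\,\tilde y+\frac{\eta_2}{\eta_1}\,\eta p_k$$

is a convex combination of $\tilde y$ and $\eta p_k$, and $\eta_2/\eta_1\le\rho$. So

$$G(\eta p_{k+1})-\rho G(\eta p_k)\le\frac{\eta\ell'\nu^2}{2\eta_1}\|E\|^2.$$

For the affine function $m_y$,

$$m_y(\eta p_{k+1})-\rho\,m_y(\eta p_k)=(1-\rho)m_y(0)+\eta\langle u,D\rangle\le\eta\langle u,D\rangle.$$

Add these two inequalities and divide by $\eta$. Since $\nu/\eta_1=\alpha/\hat B$ and $\nu\ell'\le\iota\hat B/(1-\iota\hat B)$,

$$W_{k+1}-\rho W_k\le\langle u,D\rangle+\frac{\alpha\iota}{2(1-\iota\hat B)}\|E\|^2.\tag{14}$$

*The sum.* Add $\alpha$ times (14) to (13). The terms $\langle u,D\rangle$ cancel, and $rQ_k\le\rho Q_k$. This gives

$$\mathcal H_{k+1}\le\rho\,\mathcal H_k+\frac1{2\sigma^2}\Big(\|w\|^2-\frac{1-\iota}{1-\iota\hat B}\|E\|^2\Big).$$

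Finally, $D+\alpha w$ is determined by $z_k$. Hence $E=\hat B(w-\xi_k)$ with $\xi_k$ determined by $z_k$.

(c) The first claim follows from $\tilde h\le\frac{\ell'}2\|\cdot\|^2$. If $x_{-1}=x_0$, then

$$Q_0=\Big(a-\tfrac12(1-r)(1-\hat B)\Big)\|x_0\|^2\le a\|x_0\|^2,$$

$$W_0\le\frac{\ell'}2\eta(1+\rho)^2\|x_0\|^2\le\frac{3\ell}{1-\iota}\|x_0\|^2.$$

Since $1-\hat B\le b$ and $1+B\le P(-1)$, we get $2T\mathcal H_0\le2(Q_0/\alpha+W_0)\le\Delta_0$. $\square$

### B.3 Proof of Theorem 1

Let $\Xi_{k+1}$ be the last term in Lemma B.4(b). By (9) and Jensen's inequality, $\mathbb E[e^{t\Xi_{k+1}}\mid\mathcal F_k]\le J^{-td/2}$ for $t\in[0,1]$. Unroll Lemma B.4(b) over $N\le k$ steps and condition successively. This gives

$$\log\mathbb Ee^{\mathcal H_k}\le K'd+\log\mathbb Ee^{\rho^N\mathcal H_{k-N}},\qquad K'=\frac{\log(1/J)}{2\epsilon}.\tag{15}$$

We have $K'<K/\varphi$, because

$$\log\frac1J=2\log\frac1{\hat B}+\log\Big(1+\frac{\iota(1-\hat B)}{1-\iota}\Big)\le\frac{2-\iota}{1-\iota}\log\frac1{\hat B}<\frac{2-\iota}{1-\iota}\log\frac1B.$$

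By Lemma B.4(a) and monotonicity in $\theta$,

$$R_k(\theta)\le\frac T{1-\varphi}\log\mathbb Ee^{\mathcal H_k}.$$

Taking $N=k$ in (15) and using Lemma B.4(c) proves (4).

Lemma B.4 with $w\equiv0$ shows that $\rho_{\rm wc}\le\sqrt\rho<1$. Fix $\varrho\in(\rho_{\rm wc},1)$. Choose $m$ so that $m$ noiseless steps always multiply $\|z\|$ by at most $\varrho^m$. The one-step map is Lipschitz uniformly in $f$ and $d$, so

$$\|z_{k+m}\|\le\varrho^m\|z_k\|+C_1\sum_{j=1}^m\|w_{k+j}\|.$$

Iterate this, treating the fewer than $m$ remaining steps by the Lipschitz bound. Cauchy–Schwarz and Lemma B.4(c) then give

$$\mathcal H_k\le\frac{C_2}{\sigma^2}\Big(\varrho^{2k}\|z_0\|^2+\sum_{j=1}^k\varrho^{k-j}\|w_j\|^2\Big).$$

By (8), for $0\le t\le1/(4C_2)$,

$$\log\mathbb Ee^{t\mathcal H_k}\le tC_2\Big(\frac{\varrho^{2k}\|z_0\|^2}{\sigma^2}+\frac{2d}{1-\varrho}\Big).$$

Fix $N$ so large that $t=\rho^N$ is admissible and $2tC_2/(1-\varrho)\le K/\varphi-K'$. Then (15) gives the transient $C\varrho^{2k}\|z_0\|^2$ for $k\ge N$. For $k<N$, apply (15) over all $k$ steps and enlarge $C$.

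Every $\theta<\theta_*$ satisfies $\theta\le(1-\varphi)\theta_*$ for some $\varphi\in(0,\frac12]$. Proposition 1 handles $\theta\ge\theta_*$. $\square$

### B.4 Proofs of Theorem 2 and Corollary 1

Use $\theta=(1-\varphi)\theta_*$ in the definition of EV@R. Apart from the transient, Theorem 1 gives the bound

$$\frac{KdT}{\varphi(1-\varphi)}+\frac{T\Lambda}{1-\varphi}=T\Big(\frac{Kd}\varphi+\frac{\Lambda+Kd}{1-\varphi}\Big).$$

The stated $\varphi$ is at most $\frac12$ and yields (5). The transient vanishes as $k\to\infty$ for every $z_0$. Together with Proposition 1, this proves (6).

For the corollary, Theorem 1 and Chernoff's inequality give

$$\limsup_{k\to\infty}\mathbb P\{S_k\ge t\}\le e^{Kd/\varphi-(1-\varphi)t/T},$$

uniformly in $f$. Let $t\to\infty$ and then $\varphi\to0$. The matching lower bound is the tail of $\frac T2\chi_d^2$. $\square$

### B.5 Proof of Theorem 3

We first prove the bound on the rate discussed in Section 1.1.

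**Lemma B.5.** *Along any sequence of problems and parameters with $\rho_{\rm wc}<1$, $a=\Theta(b^2)$ and $\kappa b\to\infty$, we have $1-\rho_{\rm wc}\le(\frac13+o(1))\,b$.*

*Proof.* Let $N=1/(\alpha\ell)$. Convergence on $\frac L2\|\cdot\|^2$ requires $\alpha\ell(1+2\gamma)<P(-1)<4$, so $1+2\gamma<4N$. Also $Nb=\Theta(1/(\kappa b))\to0$. Put $\varepsilon=(Nb)^{1/4}$ and $\omega=b/\varepsilon$. Then

$$N\omega=\varepsilon^3,\qquad(1+\gamma)\omega=O(\varepsilon^3),\qquad b=O(\varepsilon^4),\qquad a/\omega^2=O(\varepsilon^2).$$

Fix a nonzero smooth function $\Psi$ supported in $[0,1]$. For $\delta\in[0,\varepsilon]$, define two curves in $L^2(\mathbb R)$:

$$X(\tau)=e^{-\delta\tau}\Psi(\cdot-\tau),\qquad U(\tau)=\frac{cX(\tau)-X(\tau+\omega)-BX(\tau-\omega)}{\omega^2}.$$

The vectors $x_k=X(k\omega)$ and $u_k=\omega^2U(k\omega)/\alpha$ satisfy (2) with $w\equiv0$. Define $y_k$ by (1), and let $v_k=y_k-u_k/\ell$. We will choose $\delta$ so that $u_k=\nabla h(y_k)$ for an admissible $h$.

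Since $c=2-b-a$ and $B=1-b$, Taylor's formula gives, uniformly in $\delta$,

$$U=-X''-\varepsilon X'+O(\varepsilon^2)\ \text{ in }C^2([-2,2];L^2),\qquad v_0=\Psi+O(\varepsilon^3).$$

Let $F(\tau)=\langle U(\tau),v_0\rangle$. For small $\varepsilon$ it vanishes outside $[-2,2]$. We have $U'(0)=\Psi'''+(3\delta-\varepsilon)\Psi''+O(\varepsilon^2)$. Integration by parts gives

$$F'(0)=(\varepsilon-3\delta)\|\Psi'\|^2+O(\varepsilon^2).$$

By continuity in $\delta$, we can choose $\delta=\varepsilon/3+O(\varepsilon^2)$ with $F'(0)=0$.

As $\varepsilon\to0$, $F$ converges in $C^2$ to $F_0(\tau)=\langle\Psi'(\cdot-\tau),\Psi'\rangle$. This function has a unique maximum at $0$, with $F_0(0)>0$ and $F_0''(0)<0$. So for small $\varepsilon$, $F$ is concave on a fixed neighborhood of $0$ and is below $F(0)$ outside it. Hence $F\le F(0)$ everywhere, and $F(0)>0$.

Shifts are isometries of $L^2$, so $\langle u_j,v_k\rangle=\alpha^{-1}\omega^2e^{-2\delta\omega k}F((j-k)\omega)$. Therefore

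$$\langle u_j-u_k,v_k\rangle\le0\quad\text{and}\quad\langle u_k,v_k\rangle\ge0\qquad\text{for all }j,k.\tag{16}$$

Fix a horizon $m$ and work in the span of $x_{-1},\dots,x_{m+1}$. Let $\mathcal C=\operatorname{conv}\{0,u_0,\dots,u_m\}$ and

$$h(y)=\max_{g\in\mathcal C}\Big\{\langle g,y\rangle-\frac{\|g\|^2}{2\ell}\Big\}.$$

This function is convex, and $\nabla h(y)$ is the projection of $\ell y$ onto $\mathcal C$. So $h$ is $\ell$-smooth and $\nabla h(0)=0$. By (16), $\nabla h(y_k)=u_k$ for $0\le k\le m$.

Thus $x_{-1},\dots,x_m$ is a noiseless trajectory for $f=h+\frac\mu2\|\cdot\|^2$, with $\|z_m\|=e^{-\delta\omega m}\|z_0\|$. As $m$ is arbitrary, $\rho_{\rm wc}\ge1-\delta\omega$. Finally, $\delta\omega=(\frac13+O(\varepsilon))\,b$. $\square$

If $\rho_{\rm wc}\le\varrho$, the roots $\lambda_1,\lambda_2$ of $P$ have modulus at most $\varrho$. By Proposition 1, the lower bounds in Theorem 3 reduce to lower bounds on $T$.

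**Part (a).** Put $t_i=\frac{1-\lambda_i}{1+\lambda_i}$ and $t_0=\frac{1-\varrho}{1+\varrho}$, so that $|t_i|\ge t_0$. We have $t_1t_2=a/P(-1)>0$ and $t_1+t_2=2b/P(-1)>0$. Hence

$$T=\frac{\sigma^2}\mu\cdot\frac{1+t_1t_2}{1/t_1+1/t_2}\ge\frac{\sigma^2t_0(1+t_0^2)}{2\mu}=\frac{\sigma^2s(1+\varrho^2)}{\mu(1+\varrho)^3}.$$

For $(s^2/\mu,\varrho,\varrho/s)$ we have $P(t)=(t-\varrho)^2$, so equality holds. For these parameters, the two hypotheses of (a) are exactly $\gamma(2B-a)\ge1$ and $\iota<1$. So (6) applies.

It remains to check the rate. Without noise,

$$y_{k+1}=y_k-\frac s\mu\nabla f(y_k),\qquad x_k=\varrho x_{k-1}+sy_k.$$

The gradient step contracts by $\max\{1-s,|1-\kappa s|\}$. This equals $\varrho$, because $(\kappa-1)s<2\varrho$. Hence $\|z_k\|\le C(k+1)\varrho^k\|z_0\|$ and $\rho_{\rm wc}\le\varrho$.

**Part (b), upper bound.** The hypotheses imply $s\to0$, and eventually $1/\kappa\le s\le1/\sqrt\kappa$. In this range, [8, Theorem 1] states that the noiseless iterates with parameters (7) satisfy $\|x_k\|\le C\varrho^k$. Its proof bounds $C$ by $\|z_0\|$ times a function of $\mu,L,\varrho$. So $\rho_{\rm wc}\le\varrho$.

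For (7) we have $\beta\le1$, $B=\varrho^3=\alpha\ell\gamma$, $a\sim2s^2$ and $b\sim3s$. Therefore

$$\iota=\frac{2+1/\gamma}{2+2B-a}=\frac{1+\kappa s^2}2+o(1).$$

Thus $\iota$ is eventually bounded away from one, which also gives $\gamma(2B-a)>1$. So the parameters lie in $\mathcal G$, with $K=O(1)$ and $T\sim\sigma^2s/(3\mu)$. Now apply (6).

**Part (b), lower bound.** By (3), $T\ge\sigma^2a/(2\mu b)$. It suffices to show that $\liminf a/(bs)\ge\frac23$ along any sequence of parameters with $\rho_{\rm wc}\le\varrho$.

The bound on the roots gives $B\le\varrho^2$ and $P(\varrho)=a\varrho-s(b-s)\ge0$. Hence

$$b\ge s(1+\varrho),\qquad a\ge s^2,\qquad\frac a{bs}\ge1-\frac sb.$$

Suppose that $a/(bs)\le\frac23-\epsilon_0$ along a subsequence, for some $\epsilon_0>0$. Then $s/b\ge\frac13+\epsilon_0$. It follows that $s\le b\le3s$ and $s^2\le a\le2s^2$. Lemma B.5 now applies and gives $s\le1-\rho_{\rm wc}\le(\frac13+o(1))\,b$, a contradiction. $\square$

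## C Proofs of Section 5

**Proof of Theorem 4.** Let $\Gamma=\alpha^2(L+2\Pi_{11})$. Given $z_k$, the map $w_{k+1}\mapsto\mathcal V(z_{k+1})$ is nonnegative and $\Gamma$-smooth. Let $V^\circ$ and $g$ be its value and gradient at $0$. Then

$$\mathcal V(z_{k+1})\le V^\circ+\langle g,w_{k+1}\rangle+\frac\Gamma2\|w_{k+1}\|^2,\qquad\|g\|^2\le2\Gamma V^\circ,\qquad V^\circ\le\rho^2\mathcal V(z_k).$$

By (8), for $0\le\lambda\Gamma\sigma^2<1$,

$$\mathbb E\big[e^{\lambda\mathcal V(z_{k+1})}\mid\mathcal F_k\big]\le(1-\lambda\Gamma\sigma^2)^{-d/2}e^{\lambda'\mathcal V(z_k)},\qquad\lambda'=\frac{\lambda\rho^2}{1-\lambda\Gamma\sigma^2}.$$

Let $\bar T_k=(1-\rho^{2k})\bar T$. Then $(1-\lambda\Gamma\sigma^2)(1-\lambda'\bar T_k)=1-\lambda\bar T_{k+1}$. By induction, whenever $\lambda\ge0$ and $\lambda\bar T_k<1$,

$$\log\mathbb Ee^{\lambda\mathcal V(z_k)}\le-\frac d2\log(1-\lambda\bar T_k)+\frac{\lambda\rho^{2k}\mathcal V(z_0)}{1-\lambda\bar T_k}.$$

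Since $-\log(1-t)\le t/(1-t)$, the right side is at most $\lambda m_k/(1-\lambda\bar T)$ for $\lambda<1/\bar T$. As $S_k\le\mathcal V(z_k)$, taking $\lambda=\theta/(2\sigma^2)$ gives the bound on $R_k(\theta)$. Minimizing $m_k/(1-\lambda\bar T)+\Lambda/\lambda$ over $\lambda\in(0,1/\bar T)$ gives the bound on the EV@R. $\square$
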